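# ESTIMATION OF THE STOCHASTIC POWER OF MUSIC SIGNALS FROM FEWER SAMPLES THAN PARTIALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dynamic range statistic of Coretto and Giordano is built on the power of the stochastic component of a sound. We determine how many samples must be read to estimate this power. The record is a sum of $k$ sinusoids, with arbitrary unknown frequencies and bounded average fourth power, plus $\alpha$-mixing noise of unknown law that satisfies a moment and a mixing condition. For a sufficiently long record and small $\epsilon\ge k^{-1/8}$, the number of samples needed for absolute error $\epsilon$ is of exact order $k/(\epsilon\log k)$, whether or not the sampling is adaptive. At fixed accuracy this is a vanishing fraction of the number of sinusoids. The estimator thins a random block, never fits the signal, and does not use $k$. If no narrow frequency band dominates, and the moment and mixing conditions are strengthened, the number drops to $k^{1-\Theta(\sqrt\epsilon)}$ for fixed small $\epsilon$. For piecewise stationary records with long frames, we deduce the sampling threshold for consistent estimation of the median stochastic dynamic range.

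**AMS2010:** 62M10 (primary); 62C20, 62M15, 60G35 (secondary)

## 1 Introduction

A musical sound is commonly described as a sum of sinusoids, called partials, plus a stochastic component (Serra and Smith, 1990). Coretto and Giordano (2017) proposed to measure the dynamic range (DR) of a recording through the power of that component. Since white noise is a poor description of an ensemble of instruments, they modelled it as an $\alpha$-mixing process. Since a record holds millions of samples, they read only randomly chosen blocks. Within each block they fit the deterministic part, subtract it, and compute the variance of the residuals. Their theory treats a fixed smooth deterministic part. It does not say how much must be read as the sound becomes richer.

This paper has two aims: (i) to find the least number of samples from which the stochastic power can be estimated beneath $k$ partials; (ii) to construct an estimator that attains it under the noise assumption of Coretto and Giordano.

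One would expect $k$ partials to cost at least $k$ samples, and for recovering the partials they do. Recovery is studied by Tang, Bhaskar and Recht (2015) for separated frequencies, and by Chen et al. (2016), Ostrovskii (2024) and Cai et al. (2026) without separation. The closest result on the noise variance is due to Comminges et al. (2021). It covers $k\le cn$ partials at the Fourier frequencies, with all $n$ samples observed in white Gaussian noise, and gives the rate $n^{-1/2}+k/\{n(1+\log_+(k^2/n))\}$. A related query problem concerns the distance of an arbitrary function on the Boolean cube from Fourier sparsity (Yaroslavtsev and Zhou, 2020). For that problem, which has no noise model, Ghosh and Roy (2025) report upper and lower bounds that are linear in $k$ up to logarithms. We know of no earlier consistent estimator of the noise power that reads $o(k)$ samples.

There are four contributions, all under the moment and mixing conditions of Section 3.

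The first is an estimator that reads $N$ samples of a record of length at least $3N^{8/7}$ and has error of order at most $k/(N\log N)+N^{-1/8}$. The frequencies may be arbitrarily close, and the partials may be damped. The estimator also adapts to signals that are only approximately of this form (Proposition 1). The second is a lower bound of order $\min\{1,k/(N\log N)\}$ for every sampling scheme, including adaptive ones (Proposition 2). The third shows that the saving becomes a power of $k$ when no narrow band dominates, under stronger moment and mixing conditions (Proposition 3). The fourth is the sampling threshold for the DR statistic on piecewise stationary records (Corollary 2).

Several ideas come from earlier work. Unbiased estimation of a polynomial approximation goes back to Lepski, Nemirovski and Spokoiny (1999), and Cai and Low (2011) combine it with a pilot sample. Logarithmic savings of the present kind are known for functionals of discrete distributions (Valiant and Valiant, 2011; Wu and Yang, 2019). Kong and Valiant (2017, 2018) and Khetan and Oh (2019) estimate spectra and residual variances through traces of matrix powers. Trading Gaussian variance against small jumps is the device of Jacod and Reiss (2014). What is added here is the thinning of a single long block, the use of its Hankel matrix to dispense with frequency separation, and a lower bound that holds under adaptive sampling.

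Sections 2 and 3 give the background and the model. Estimation is treated in Section 4 and the DR statistic in Section 5. Section 6 states the limits of the results. The proofs are collected in the Appendix.

## 2 Background concepts: partials, Hankel matrices and power

Let $\mathcal S_k$ be the set of real sequences that satisfy some linear recurrence of order $k$ with constant coefficients, and let $\mathcal S_0=\{0\}$. A sum of $k$ sinusoids, damped or not, belongs to $\mathcal S_{2k}$. For a signal $s_1,\dots,s_n$ put

$$e_k(s)=\inf_{s'\in\mathcal S_k}\frac1n\sum_{t=1}^n(s_t-s'_t)^2 .$$

The Hankel matrix of a block $y=(y_1,\dots,y_b)$ of length $b=2p-1$ is

$$H(y)=\frac1p\,(y_{i+j-1})_{i,j\le p}=\frac1p\sum_{t=1}^b y_tA_t ,$$

where $A_t$ has ones on the $t$th antidiagonal and zeros elsewhere. It is symmetric. Its rank is at most $k$ if $y$ is a stretch of an element of $\mathcal S_k$. Its squared eigenvalues add up to a weighted mean square power:

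$$\operatorname{tr}H(y)^2=\sum_t w_ty_t^2,\qquad w_t=\frac{\min(t,2p-t)}{p^2}\le\frac1p,\qquad \sum_tw_t=1 .$$

If $t_1,\dots,t_m$ are independent and uniform on $\{1,\dots,b\}$, then

$$\hat H=\frac{b}{mp}\sum_{i=1}^m y_{t_i}A_{t_i}\tag{1}$$

is unbiased for $H(y)$ given $y$. We call (1) a *thinned copy* of size $m$.

## 3 Statistical modelling

The record is

$$Y_t=s_t+\varepsilon_t,\qquad t=1,\dots,n,$$

with $s$ deterministic. The target is the stochastic power $\sigma^2=\mathrm E\,\varepsilon_t^2$. Fix an integer $r\ge1$ and put $q=2r+2$. Fix also $\delta>0$ and $L\ge \mathrm E|Z|^{q+\delta}$, where $Z$ is standard normal.

**A1.** The signal satisfies $n^{-1}\sum_t|s_t|^q\le L$.

**A2.** The noise is strictly stationary, centred and $\alpha$-mixing, with

$$\mathrm E|\varepsilon_t|^{q+\delta}\le L,\qquad \sum_{j\ge1}j^{r-1}\alpha(j)^{\delta/(q+\delta)}\le L .$$

For $r=1$, A2 is the noise assumption of Coretto and Giordano, with their $\delta$ doubled and the bounds made uniform. White Gaussian noise of variance at most one satisfies A2 for every $r$.

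A *scheme with budget $N$* reads at most $N$ of the $Y_t$ and returns an estimate $\hat\sigma^2$. It may be randomized, and it may choose each time after seeing the earlier values. Its *risk* is $\mathrm E\min\{1,|\hat\sigma^2-\sigma^2|\}$. For a class of signals and noises, $N^*(\epsilon)$ is the least budget with which some scheme has risk at most $\epsilon$ throughout the class.

An example shows why fitting blockwise cannot work with $o(k)$ samples. Let $s$ repeat $k$ independent $\mathrm{Normal}(0,1/4)$ values periodically, so that $s\in\mathcal S_k$. Let the noise be white Gaussian with variance $1/2$. A scheme with budget $N$ learns nothing about at least $k-N$ of these values, so a fit removes on average at most a fraction $N/k$ of the signal power. Moreover, any $k$ consecutive observations have the law of pure white noise with variance $3/4$.

## 4 Estimation

Put

$$\rho_r=\frac{r^2}{2r^2+3r+2}$$

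and fix $0<\rho<\rho_r$. Here $\rho_1=1/7$, and $\rho_r$ increases to $1/2$. Constants $c,C,\epsilon_0>0$ depend only on $r,\delta,L,\rho$, and $c,C$ may change from line to line.

For odd $d$ and $D=2rd$ define the polynomials

$$\varphi(u)=\frac{\sin(d\arcsin u)}{du},\qquad \Phi(u)=u^2\bigl[1-(1-\varphi(u)^2)^r\bigr]=\sum_{j=2}^{D}c_ju^j.\tag{2}$$

> **Algorithm 1: blockwise thinning**
>
> **Input:** the record and the budget $N$.
>
> 1. Put $p=\lceil N^{1+\rho_r/r}\rceil$ and $b=2p-1$. Let $d$ be the largest odd integer with $D=2rd\le\frac13(\rho_r-\rho)\log N$.
> 2. Cut the record into $\lfloor n/b\rfloor$ disjoint blocks of length $b$. Choose one uniformly and call it $y$.
> 3. Read $y$ at $\lfloor N/4\rfloor$ independent uniform times. Let $v$ be one plus the mean of the squared values, and put $R=30(v\log N/N)^{1/2}$.
> 4. Draw a thinned copy $\hat H_0$ of size $\lfloor N/4\rfloor$. Let $Q$ be the projector onto its eigenvectors with eigenvalues in $[-2R/3,2R/3]$.
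> 5. Draw independent thinned copies $\hat H_1,\dots,\hat H_D$ of size $m=\lfloor N/(2D)\rfloor$.
>
> **Output:**
> $$\hat\sigma^2=\sum_{j=2}^Dc_jR^{2-j}\operatorname{tr}\bigl(Q\hat H_1Q\hat H_2\cdots Q\hat H_j\bigr).\tag{3}$$

The algorithm reads at most $N$ samples. It uses neither $k$ nor the law of the noise, and it needs a number of arithmetic operations polynomial in $N$.

### 4.1 Spectral truncation

Write $\theta=R/d$ and $\Psi(z)=R^2\Phi(z/R)$. On $[-R,R]$ the function $\Psi$ is close to $z^2$ when $|z|\ll\theta$, and it never exceeds $r\theta^2$. The output (3) is conditionally unbiased for $\operatorname{tr}\Psi(QH(y)Q)$.

Most eigenvalues of the noise matrix are of order $p^{-1/2}$ or less. This is far below $\theta$, so their power is counted almost in full. A signal in $\mathcal S_k$ is a perturbation of rank $k$, and changes the result by $O(k\theta^2)$. The gain comes from the fact that $\theta^2$ is of order $1/(N\log N)$, although $\hat H_0$ resolves only squared eigenvalues of order $\log N/N$.

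**Proposition 1.** *Assume A1 and A2. If $N\ge C$ and $n\ge3N^{8/7}$, the risk of Algorithm 1 is at most*

$$C\min_{k\ge0}\Bigl\{\frac{k}{N\log N}+e_k(s)\Bigr\}+CN^{-\rho}.$$

The proof approximates $s$ separately on each block, so the partials may change from block to block. A twice differentiable trend is nearly linear on short blocks and is covered in this way with $k=2$.

### 4.2 Optimality of random thinning

Let $\tau=(\tau_k)_{k\ge0}$ be a nonincreasing sequence in $[0,1]$. Let $\mathcal P(\tau)$ be the class of signals and noises that satisfy A1, A2 and $e_k(s)\le\tau_k$ for all $k$. Put

$$\Delta_N(\tau)=\min_{k\ge0}\Bigl\{\frac k{N\log N}+\tau_k\Bigr\}.$$

**Proposition 2.** *If $C\le N\le n$, every scheme with budget $N$ has maximal risk over $\mathcal P(\tau)$ at least $c\{\Delta_N(\tau)+N^{-1/2}\}$. This holds already for sums of undamped sinusoids in white Gaussian noise.*

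**Corollary 1.**

*(i) If $N\ge C$, $n\ge3N^{8/7}$ and $\Delta_N(\tau)\ge N^{-\rho}$, the minimax risk over $\mathcal P(\tau)$ is of exact order $\Delta_N(\tau)$. Algorithm 1 attains this order for all such $\tau$ at once.*

*(ii) Consider the class given by A1, A2 and $s\in\mathcal S_k$. If $k\ge C$, $k^{-\rho}\le\epsilon\le\epsilon_0$ and $n\ge(k/\epsilon)^{8/7}$, then*

$$c\,\frac{k}{\epsilon\log k}\le N^*(\epsilon)\le C\,\frac{k}{\epsilon\log k}.$$

*The same holds if $\mathcal S_k$ is replaced by the sums of at most $k$ undamped sinusoids.*

Part (i) allows infinitely many partials. For $\tau_k=\min(1,k^{-u})$ it gives the exact rate $(N\log N)^{-u/(1+u)}$ whenever $u/(1+u)<\rho$. Every $u<1$ is covered if A1 and A2 hold with $r$ large enough.

### 4.3 Ensembles without a dominant band

The signals used to prove Proposition 2 have partials just too weak to be detected one by one. The problem is easier when no partial stands out from the others.

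**A3.** The signal is $s_t=\sum_{j\le k}a_j\cos(2\pi\omega_jt+\vartheta_j)$. For every arc $I\subset\mathbb R/\mathbb Z$ of length $k^{-3/2}$, it satisfies $\sum_{j:\,\omega_j\in I}|a_j|\le k^{-1/2}$.

For example, A3 holds if $|a_j|\le k^{-1/2}$ and the frequencies are more than $k^{-3/2}$ apart. Such a signal can have power of order one.

**Proposition 3.** *Consider the class given by A1 and A2 with $r=3$, and by A3. Let $n\ge3k^{3/2}$. For each fixed $\epsilon\le\epsilon_0$ and all sufficiently large $k$,*

$$k^{1-C\sqrt\epsilon}\le N^*(\epsilon)\le k^{1-c\sqrt\epsilon}.$$

The upper bound is attained by (3) with $Q$ the identity and a fixed degree. This version uses $k$ and $\epsilon$.

## 5 Dynamic range statistic

Now let the record consist of frames of a common length at least $3N^{8/7}$, and let A1 hold for the whole record. On frame $j$, the signal agrees with some element of $\mathcal S_k$, and the noise is a stretch of some process that satisfies A2 and has variance $\sigma_j^2$. Both may change arbitrarily between frames.

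Let $G$ be the distribution function of the $\sigma_j^2$ over the frames. The counterpart of the median stochastic DR of Coretto and Giordano is

$$\mathrm{MeSDR}=-10\log_{10}\operatorname{med}(G).$$

Draw $K$ frames with replacement, run Algorithm 1 on each, and clip the outputs to $[0,L]$. Let $\hat G$ be their empirical distribution function. Estimate MeSDR by replacing $G$ with $\hat G$.

**Corollary 2.** *In this model, for $N\ge C$,*

$$\mathrm E\int|\hat G(x)-G(x)|\,dx\le C\Bigl(\frac k{N\log N}+N^{-\rho}+K^{-1/2}\Bigr).$$

*Let $k\to\infty$, and suppose that $G$ converges weakly to a law with a unique positive median. If $K\to\infty$ and $N\log k/k\to\infty$, the estimate of MeSDR is consistent. No scheme with total budget $O(k/\log k)$ is uniformly consistent, even for white Gaussian noise with a constant variance in $[1/2,1]$.*

Since $K$ may diverge arbitrarily slowly, $k/\log k$ is the threshold for the total number of samples read.

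## 6 Concluding remarks

Measuring the stochastic component of a sound takes fewer samples than separating it from the partials. The optimal order is reached by reading a long block sparsely, and adaptive sampling does not improve on it.

The results have three limits. First, the error is absolute and the constants depend on $L$. The dependence on the ratio of tonal to stochastic power is not determined here. Second, Propositions 1 and 2 match only for rates slower than $N^{-\rho}$, where $\rho$ can approach $1/2$ only under strong moment and mixing conditions. Third, the tunings were chosen for the proofs and require far larger $N$ than an audio file provides. We make no claim about numerical performance.

## Appendix

Write $\lambda_1(X)\ge\lambda_2(X)\ge\cdots$ for the singular values of $X$. We use Weyl's inequality

$$\lambda_{i+j-1}(X+X')\le\lambda_i(X)+\lambda_j(X').$$

For a block $y$ put $H=H(y)$, $P=b^{-1}\sum y_t^2$ and $M=b^{-1}\sum|y_t|^q$. Thus $P\le M^{2/q}$ and $\|y\|_\infty\le(bM)^{1/q}$. Lemmas 1 and 2 hold for any $p$, $m$, $R>0$ and odd $d$, with $D=2rd$ and $\theta=R/d$.

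**Lemma 1.** *Fix $y$ and an orthogonal projector $Q$ such that $B=QHQ$ has norm at most $R$. Put $\kappa=1+4P/(mR^2)$. Then (3) has mean $\operatorname{tr}\Psi(B)$ and standard deviation at most*

$$(32\kappa)^{D/2}R\,\|y\|_\infty\sqrt{p/m}.$$

*Proof.* The mean follows from the independence of the copies. Each $A_t^2$ is a diagonal matrix of zeros and ones, so

$$\mathrm E(\hat H_i-H)^2\preceq\frac{b}{mp^2}\sum_ty_t^2A_t^2\preceq\frac{4P}{m}I.\tag{4}$$

Hence $\hat B_i=Q\hat H_iQ$ satisfies $\mathrm E\hat B_i^2\preceq\kappa R^2I$. Removing one factor at a time shows that a product of $j-1$ distinct $\hat B_i$ has expected squared Frobenius norm at most $p(\kappa R^2)^{j-1}$.

For a fixed matrix $X$, the Cauchy–Schwarz inequality on each antidiagonal gives $\sum_t\operatorname{tr}(A_tX)^2\le p\|X\|_F^2$. Therefore

$$\operatorname{Var}\operatorname{tr}(\hat H_iX)\le\frac{b}{mp^2}\sum_ty_t^2\operatorname{tr}(A_tX)^2\le\frac{2\|y\|_\infty^2}{m}\|X\|_F^2 .$$

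The Efron–Stein inequality bounds the variance of a function of independent variables by the sum of its expected variances in one variable at a time. By cyclicity of the trace, it yields

$$\operatorname{Var}\operatorname{tr}(\hat B_1\cdots\hat B_j)\le2j\,\|y\|_\infty^2\,\frac pm\,(\kappa R^2)^{j-1}.$$

Finally, $du\,\varphi(u)$ is, up to sign, the Chebyshev polynomial of degree $d$. The absolute values of its coefficients sum to at most $3^d$. Thus $\sum|c_j|\le1+(1+9^d)^r\le4^D$. Add the standard deviations of the terms in (3) and use $2j\le2^j$. ∎

**Lemma 2.** *Let $H=S+U+V$ be a sum of symmetric matrices with $\operatorname{rank}S\le k$. Let $Q$ be an orthogonal projector such that $\|QHQ\|\le R$ and $\operatorname{rank}(I-Q)\le\#\{i:\lambda_i(H)>\theta\}$. Then*

$$\bigl|\operatorname{tr}\Psi(QHQ)-\operatorname{tr}(U+V)^2\bigr|\le C\bigl(k\theta^2+\operatorname{tr}U^2+\theta^{-2r}\operatorname{tr}V^q\bigr).$$

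*Proof.* With $u=\sin x$ we have

$$\varphi(u)=\frac1d\sum_{|l|\le(d-1)/2}\cos 2lx=1-\frac2d\sum_{|l|\le(d-1)/2}\sin^2lx .$$

Since $|\sin lx|\le|lu|$, it follows that $0\le1-\varphi^2\le d^2u^2$. Also $|\varphi|\le1/(d|u|)$. Hence, for $|z|\le R$,

$$0\le\Psi(z)\le r\theta^2,\qquad 0\le z^2-\Psi(z)\le\theta^{-2r}|z|^q .$$

Define

$$f(z)=\min(z^2,\theta^2),\quad g(z)=\min(\theta^{-2r}|z|^q,\theta^2),\quad h(z)=\min(\theta^{-2r}|z|^q,z^2).$$

Then $|\Psi-f|\le rg$ on $[-R,R]$. Everywhere, $g\le h$ and $0\le z^2-f\le h$. The functions $f$ and $g$ are nondecreasing in $|z|$ and take values in $[0,\theta^2]$. By Weyl's inequality, a perturbation of rank $l$ therefore changes $\operatorname{tr}f$ and $\operatorname{tr}g$ by at most $l\theta^2$.

Put $B=QHQ$ and $l=\operatorname{rank}(I-Q)$. Then $\operatorname{rank}(H-B)\le2l$, $l\theta^2\le\operatorname{tr}g(H)$ and $\lambda_i(B)\le\lambda_i(H)$. Consequently

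$$|\operatorname{tr}\Psi(B)-\operatorname{tr}f(H)|\le r\operatorname{tr}g(B)+2l\theta^2\le(r+2)\operatorname{tr}g(H).$$

Removing $S$ shows that both $\operatorname{tr}g(H)$ and $|\operatorname{tr}f(H)-\operatorname{tr}(U+V)^2|$ are at most $k\theta^2+\operatorname{tr}h(U+V)$.

The function $h$ is nondecreasing in $|z|$ and satisfies $h(2z)\le2^qh(z)$. Since $\lambda_{2i}(U+V)\le\lambda_{2i-1}(U+V)\le\lambda_i(U)+\lambda_i(V)$, we get

$$\operatorname{tr}h(U+V)\le2^{q+1}\{\operatorname{tr}h(U)+\operatorname{tr}h(V)\}\le2^{q+1}\{\operatorname{tr}U^2+\theta^{-2r}\operatorname{tr}V^q\}.\qquad∎$$

**Lemma 3.** *Let $\varepsilon$ be a block of noise satisfying A2, and let $u\in\mathbb R^b$ be fixed. Then*

$$\mathrm E\operatorname{tr}H(\varepsilon)^q\le Cp^{-r},\qquad \mathrm E\bigl|\operatorname{tr}H(u+\varepsilon)^2-\sigma^2\bigr|\le C\bigl\{\operatorname{tr}H(u)^2+p^{-1/2}\bigr\}.$$

*Proof.* Davydov's (1968) inequality states that

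$$|\operatorname{Cov}(X,X')|\le C\alpha(j)^{1-1/a-1/a'}\|X\|_a\|X'\|_{a'}$$

when $X$ and $X'$ depend on times separated by a gap $j$ and $1/a+1/a'<1$. Put $\bar\alpha(j)=\alpha(j)^{\delta/(q+\delta)}$ and $\bar\alpha(0)=1$. By Hölder's inequality, two products of noise values with at most $q$ factors in total, separated by a gap $j$, have covariance at most $C\bar\alpha(j)$ in absolute value.

Since $\sum\bar\alpha(j)\le C$, it follows that

$$\operatorname{Var}\sum w_t\varepsilon_t^2\le\frac Cp,\qquad \operatorname{Var}\sum w_tu_t\varepsilon_t\le \frac Cp\operatorname{tr}H(u)^2.$$

Expanding $\sum w_t(u_t+\varepsilon_t)^2$ proves the second claim.

For the first claim we split tuples at their largest gap, as in Doukhan and Louhichi (1999). Let $\Sigma_l$ be the sum of $|\mathrm E\,\varepsilon_{t_1}\cdots\varepsilon_{t_l}|$ over $1\le t_1\le\dots\le t_l\le b$. Then $\Sigma_1=0$. At most $lb(j+1)^{l-2}$ such tuples have largest gap $j$, so

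$$\Sigma_l\le\sum_{i=1}^{l-1}\Sigma_i\Sigma_{l-i}+Cb\sum_{j<b}(j+1)^{l-2}\bar\alpha(j).\tag{5}$$

For $2\le l\le2r$ we have $(j+1)^{l-2}\le b^{l/2-1}(j+1)^{r-1}$. Induction and A2 give $\Sigma_l\le Cb^{l/2}$ in this range.

In the expansion of $p^q\operatorname{tr}H(\varepsilon)^q$, only tuples with $t_1-t_2+\dots+t_{q-1}-t_q=0$ occur, each at most $p$ times. Sort such a tuple. For each of the finitely many sign patterns, the constraint becomes a linear equation in the $q-1$ gaps, in which the first and the last gap have coefficients $\pm1$. Fix the position of a largest gap. At least one of the two end gaps is in a different position, and it is determined by the remaining gaps.

Thus only $Cb(j+1)^{q-3}$ constrained tuples have largest gap $j$. The argument for (5) bounds the constrained sum by

$$C\sum_{i=2}^{q-2}\Sigma_i\Sigma_{q-i}+Cb\sum_{j<b}(j+1)^{2r-1}\bar\alpha(j)\le Cb^{r+1}.$$

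Multiplying by $p^{1-q}$ completes the proof. ∎

**Proof of Proposition 1.** We have $b\le3N^{8/7}\le n$. The blocks cover at least half of the record, so $\mathrm EM\le C$. Let $\Omega$ be the event on which

$$M\le N^{1/2},\qquad \max(1,P)\le v\le P+2,\qquad \|\hat H_0-H\|\le R/3 .$$

By the Markov and Chebyshev inequalities, the first two conditions fail with probability at most $CN^{-1/2}$.

For the third we use the matrix Bernstein inequality (Tropp, 2012). If $X_i$ are independent centred symmetric $p\times p$ matrices with $\|X_i\|\le a$ and $\|\sum\mathrm EX_i^2\|\le a'$, then

$$\Pr\Bigl(\Bigl\|\sum X_i\Bigr\|\ge x\Bigr)\le2p\exp\{-x^2/(2a'+2ax/3)\}.$$

Condition on $y$ and $v$ satisfying the first two conditions. Each centred summand $(b/p)y_{t_i}A_{t_i}-H$ has norm at most $4\|y\|_\infty\le CN^{23/56}$. In particular $8\|y\|_\infty R/9\le2v$ for large $N$. By (4), the third condition fails with probability at most

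$$2p\exp\Bigl\{-\frac{\lfloor N/4\rfloor R^2/9}{8P+8\|y\|_\infty R/9}\Bigr\}\le2pN^{-2}.$$

Hence $\Pr(\Omega^c)\le CN^{-1/2}$.

On $\Omega$ we have $\|QHQ\|\le R$. By Weyl's inequality, $\operatorname{rank}(I-Q)\le\#\{i:\lambda_i(H)>R/3\}$. For large $N$ we also have $R/3\ge\theta$ and $\kappa\le2$. So Lemmas 1 and 2 apply.

Fix $k$. On each block choose $s'\in\mathcal S_k$ whose mean squared distance from $s$ on that block is within $1/p$ of the infimum, and put $u=s-s'$. This choice does not depend on the noise, and

$$\mathrm E\operatorname{tr}H(u)^2\le4e_k(s)+2/p .$$

Apply Lemma 1 conditionally on everything except step 5. Apply Lemma 2 with $S=H(s')$, $U=H(u)$ and $V=H(\varepsilon)$. Together with Lemma 3, they bound $\mathrm E\{|\hat\sigma^2-\sigma^2|1_\Omega\}$ by

$$C\,\mathrm E\Bigl[1_\Omega\Bigl\{8^DR\|y\|_\infty\sqrt{p/m}+k\theta^2+\theta^{-2r}\operatorname{tr}H(\varepsilon)^q\Bigr\}\Bigr]+Ce_k(s)+Cp^{-1/2}.$$

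It remains to bound the three terms in braces. Since $d$ is of order $\log N$, $\theta^2$ is of order $v/(N\log N)$. The second term therefore contributes at most $Ck/(N\log N)$. As $v\ge1$, the third contributes at most

$$C(N\log N/p)^r\le CN^{-\rho_r}(\log N)^r\le CN^{-\rho}.$$

For the first term, $\mathrm E\{1_\Omega\sqrt v\,\|y\|_\infty\}\le Cb^{1/q}$ and $8^D\log N\le CN^{\rho_r-\rho}$. It thus contributes at most $CN^{\rho_r-\rho-1}p^{1/2+1/q}$. This is at most $CN^{-\rho}$, because

$$\Bigl(1+\frac{\rho_r}{r}\Bigr)\Bigl(\frac12+\frac1q\Bigr)=\frac{(r+1)(r+2)}{2r^2+3r+2}=1-\rho_r .\qquad∎$$

The lower bounds use a common construction. Put

$$\phi_l(t)=\cos(2\pi lt/n)+\sin(2\pi lt/n),\qquad l=1,\dots,n.$$

Each $\phi_l$ is a sinusoid of amplitude $\sqrt2$, and the matrix $(\phi_l(t)/\sqrt n)$ is orthogonal.

Let $\nu_0,\nu_1$ be finite symmetric measures on $\mathbb R$ with all moments finite, and let $0<\beta\le1/2$. Under prior $i$, the signal is $s=\sum_l\xi_l\phi_l$, where the $\xi_l$ are independent compound Poisson variables with Lévy measure $\nu_i/n$. The noise is white Gaussian, with variance $1/2+\beta$ under prior 0 and $1/2$ under prior 1.

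The total number of jumps is Poisson with mean $\nu_i(\mathbb R)$, and each jump contributes one sinusoid. The $j$th cumulant of $s_t$ is at most $2^{j/2}\int|x|^jd\nu_i$ in absolute value. Hence, for $\mu\le1$,

$$\int|x|^jd\nu_i\le\mu\ \ (2\le j\le q)\quad\Longrightarrow\quad \mathrm Es_t^2\le C\mu,\quad\mathrm Es_t^q\le C\mu.\tag{6}$$

**Lemma 4.** *Put*

$$\psi(u)=\int(\cos ux-1)\,d(\nu_1-\nu_0)(x)+\frac{\beta u^2}2,\qquad F(w)=\psi(2\sqrt Nw)\,e^{-w^2/2}.$$

*For any scheme with budget $N\le n$, the total variation distance between the laws of its output under the two priors is at most $C(\|F\|_2+\|F'\|_2)$.*

*Suppose that this distance is at most $1/4$, and that each prior gives probability at least $7/8$ to a class of signals. Then, for some signal in the class and one of the two noises, $|\hat\sigma^2-\sigma^2|\ge\beta/2$ with probability at least $1/4$. In particular, the maximal risk is at least $\beta/8$.*

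*Proof.* By orthogonality, white Gaussian noise of variance $\beta$ has independent $\mathrm{Normal}(0,\beta/n)$ coefficients on the $\phi_l$. So under either prior we can write

$$Y_t=\sum_l\xi_l\phi_l(t)+Z_t/\sqrt2,$$

with $Z_t$ independent standard normal and the $\xi_l$ independent with a common law $\mu_i$. Here $\mu_1$ is the compound Poisson law of prior 1, and $\mu_0$ is that of prior 0 convolved with $\mathrm{Normal}(0,\beta/n)$.

Change the laws of the $\xi_l$ from $\mu_0$ to $\mu_1$ one at a time. At step $l$, condition on the other coefficients and on the randomization of the scheme. We may assume that the scheme reads $N$ distinct times $t_1,\dots,t_N$. After subtracting known terms, it observes $\xi_l\phi_l(t_j)$ plus independent noise of variance $1/2$.

Give the scheme one more observation of this kind, with $\phi_l(t_j)$ replaced by $\{2N-\sum_j\phi_l(t_j)^2\}^{1/2}$. The squared multipliers now sum to $2N$, whatever the scheme has chosen. The likelihood ratio of $\xi_l=\xi$ against $\xi_l=0$ is then

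$$\exp(2\xi W-2N\xi^2),$$

where $W$ is the sum of the observations times their multipliers. This ratio has mean one for every $\xi$, so $W$ is $\mathrm{Normal}(0,N)$ when $\xi_l=0$. The likelihood ratios thus have the same joint law as for a single observation $\xi+\mathrm{Normal}(0,1/(4N))$. If $\gamma$ denotes the density of this last noise, step $l$ changes the law of the output by at most $\frac12\|(\mu_1-\mu_0)*\gamma\|_1$ in total variation.

For $0\le x\le1$, the function $\hat\mu_0e^{x\psi/n}$ is the characteristic function of an infinitely divisible law $\mu_x$, and

$$\hat\mu_1-\hat\mu_0=\frac\psi n\int_0^1\hat\mu_x\,dx .$$

Convolution with a probability law does not increase the $L^1$ norm. Hence $\|(\mu_1-\mu_0)*\gamma\|_1\le\|f\|_1/n$, where $\hat f=\psi\hat\gamma$. After a dilation, which preserves the $L^1$ norm, $\hat f$ becomes $F$. The Cauchy–Schwarz inequality with weight $1+x^2$ and Plancherel's identity give $\|f\|_1\le C(\|F\|_2+\|F'\|_2)$. Summing over the $n$ steps proves the first claim.

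The test that compares $\hat\sigma^2$ with $1/2+\beta/2$ has error probabilities summing to at least $3/4$. Signals outside the class account for at most $1/4$ of this sum. The second claim follows. ∎

**Proof of Proposition 2.** Take first $s=0$ and white Gaussian noise of variance $1/2$ or $1/2+cN^{-1/2}$. The values read are independent and identically distributed whatever the scheme. Their Kullback–Leibler divergence is small when $c$ is small. This gives the term $N^{-1/2}$.

Let $k$ be the largest integer with $k/(N\log N)\le\tau_k$. Then $\Delta_N(\tau)\le2(k+1)/(N\log N)$, so we may assume $k\ge1$.

Let $\chi$ be a smooth, even, compactly supported function equal to one on $[-1,1]$. Let $\zeta$ be the real even Schwartz function with

$$\int e^{iux}\zeta(x)\,dx=-\chi(u)u^2/2 .$$

In particular $\int\zeta=0$. For a small constant $c_0$ put

$$\eta=c_0k,\qquad \Lambda^2=32N\log N,\qquad \beta=\eta/\Lambda^2\le c_0/32 .$$

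Let $\nu_1$ and $\nu_0$ have as densities the positive and negative parts of $\eta\Lambda\zeta(\Lambda x)$. Then

$$\psi(u)=\tfrac12\beta u^2\{1-\chi(u/\Lambda)\}.$$

Thus $F$ vanishes for $w^2\le8\log N$, and $|F|+|F'|\le CN|w|^3e^{-w^2/2}$ elsewhere. It follows that

$$\|F\|_2+\|F'\|_2\le CNe^{-2\log N}=C/N .$$

We have $\nu_i(\mathbb R)\le Cc_0k$, and $\int|x|^jd\nu_i\le C\beta$ for $2\le j\le q$. Take $c_0$ small. By (6) and Markov's inequality, with probability at least $7/8$ the signal has at most $k/2$ sinusoids, satisfies A1, and has mean square at most $k/(N\log N)$.

For such a signal, $e_j(s)=0$ when $j\ge k$, and $e_j(s)\le\tau_k\le\tau_j$ when $j<k$. So the signal and the noise lie in $\mathcal P(\tau)$. Lemma 4 gives a maximal risk of at least $\beta/8\ge c\Delta_N(\tau)$. ∎

**Proof of Corollary 1.** Part (i) combines Propositions 1 and 2.

For the upper bound in (ii), take $N=\lceil C'k/(\epsilon\log k)\rceil$ with $C'$ large. For large $k$, $\log N$ is of order $\log k$ and $3N^{8/7}\le n$. Also $N^{-\rho}/\epsilon\to0$ uniformly over $\epsilon\ge k^{-\rho}$. Proposition 1 then gives risk at most $\epsilon$.

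For the lower bound, use the priors of Proposition 2 with $\min(k,\lfloor N\log N\rfloor)$ in place of $k$. They involve only undamped sinusoids, and give a maximal risk of at least $c\min\{1,k/(N\log N)\}$. This exceeds $\epsilon$ at $N=\lfloor c'k/(\epsilon\log k)\rfloor$ when $c'$ and $\epsilon_0$ are small. ∎

**Proof of Proposition 3.** *Upper bound.* Here $q=8$. Take $p=\lceil k^{3/2}\rceil$ and choose a block as in step 2. Fix an odd $d$, put $D=6d$, and use (3) with

$$Q=I,\qquad R=15k^{-1/2},\qquad N=\lfloor k^{1-1/(16D)}\rfloor,\qquad m=\lfloor N/D\rfloor .$$

We bound $\|H(s)\|$ by Gallagher's (1967) large sieve argument. For a real unit vector $x$ put $\hat x(\omega)=\sum_{l\le p}x_le^{2\pi il\omega}$. Divide the circle into $p$ equal arcs. On each arc, the supremum of $|\hat x|^2$ is at most its average plus its total variation. By A3,

$$|x^\top H(s)x|\le\frac1p\sum_j|a_j||\hat x(\omega_j)|^2\le\frac{k^{-1/2}}p\bigl(p\|\hat x\|_2^2+2\|\hat x\|_2\|\hat x'\|_2\bigr)\le(1+4\pi)k^{-1/2}.$$

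By Lemma 3,

$$\Pr(\|H(\varepsilon)\|>k^{-1/2})\le Ck^4p^{-3}\to0 .$$

So, with probability tending to one uniformly over the class, $\|H\|\le R$ and $M\le\log k$. We work on this event, and write $C_d$ for constants that may depend on $d$.

Lemmas 2 and 3, with $U=0$ and $\operatorname{rank}H(s)\le2k$, bound the expected absolute conditional bias by

$$C(k\theta^2+\theta^{-6}p^{-3}+p^{-1/2})\le Cd^{-2}+o(1).$$

In Lemma 1 we have $\kappa\le C_d(k/N)\log k$ and $\|y\|_\infty\le Ck^{3/16}\log k$. The conditional standard deviation is therefore at most

$$C_d(\log k)^{D}(k/N)^{(D+1)/2}k^{-1/16}\to0 .$$

The risk is thus at most $Cd^{-2}+o(1)$. Choose $d$ of order $\epsilon^{-1/2}$ so that $Cd^{-2}\le\epsilon/2$.

*Lower bound.* Let $d\ge3$ be an integer, and let $\Pi$ be a polynomial of degree at most $d$. Bernstein's inequality for the trigonometric polynomial $\Pi(\sin x)$ gives

$$|\Pi''(0)|\le d^2\max_{[-1,1]}|\Pi| .$$

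By the Hahn–Banach and Riesz theorems, there is a signed measure $\varpi$ on $[-1,1]$, of total variation at most $d^2$, with $\int\Pi\,d\varpi=\Pi''(0)$ for all such $\Pi$. We may take $\varpi$ symmetric.

For a small constant $c_0$ put

$$a=c_0k^{-1/2},\qquad\eta=c_0k/d^2,\qquad\beta=2\eta a^2=2c_0^3/d^2 .$$

Let $\nu_1$ and $\nu_0$ be the images under $x\mapsto ax$ of the positive and negative parts of $\eta\varpi$. The Taylor expansion of $\psi$ vanishes through order $d$, so

$$|\psi(u)|\le k|au|^{d+1},\qquad|\psi'(u)|\le ka|au|^d .$$

Consequently $\|F\|_2+\|F'\|_2\le C_dk(N/k)^{(d+1)/2}$. This tends to zero if $N\le k^{1-3/(d+1)}$.

It remains to check the assumptions. We have $\nu_i(\mathbb R)\le c_0k$, and (6) holds with $\mu=c_0$. For small $c_0$, with probability at least $15/16$ there are at most $k$ jumps and A1 holds.

Regard each jump as a partial of amplitude at most $\sqrt2a$. Choose $O(k^{3/2})$ arcs of length $2k^{-3/2}$ such that every arc of length $k^{-3/2}$ lies in one of them. The number of partials in each is Poisson with mean at most $3k^{-1/2}$. So the probability that any of them holds four or more partials is $O(k^{3/2}k^{-2})$, which tends to zero. Otherwise A3 holds, provided that $3\sqrt2c_0\le1$.

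Lemma 4 now gives a maximal risk of at least $c_0^3/(4d^2)$. This exceeds $\epsilon$ for $d=\lfloor c\epsilon^{-1/2}\rfloor$. ∎

**Proof of Corollary 2.** The proof of Proposition 1 used only three facts: $\mathrm EM\le C$, A2 within the chosen block, and approximation of the signal on that block. These hold for a random block of a random frame. Since $\sigma_j^2\le L$, each clipped estimate differs from the power of its own frame by at most $C\{k/(N\log N)+N^{-\rho}\}$ in expectation.

Let $G_K$ be the empirical distribution function of the true powers of the sampled frames. The integral $\int|\hat G-G_K|$ is at most the average of the $K$ absolute errors. Also $\mathrm E\int|G_K-G|\le L/(2\sqrt K)$. This proves the inequality.

Under the stated limits the right-hand side tends to zero. Hence $\hat G$ converges weakly, in probability, to the limit of $G$. Both medians converge to its unique positive median, which proves consistency.

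Finally, suppose that the total budget is $O(k/\log k)$. The priors used for Corollary 1(ii) then have $\beta$ bounded away from zero. Their values of MeSDR differ by $10\log_{10}(1+2\beta)$, while Lemma 4 shows that the two priors cannot be distinguished. ∎
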